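# Never Above the Threshold: Optimal Regret for Realized-Cost Contextual Bandits with Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dosing model of Dragazis and Pacchiano, the realized cost is controlled up to two failure probabilities, one for the noise and one for estimation. We ask what regret is attainable when the range of the noise is known, so that both probabilities may be set to zero. We determine the optimal regret for every non-degenerate bounded noise law and every confidence level from 90% to certainty, up to factors polynomial in the dimension $d$ and in $\log T$. One efficient algorithm attains it without knowing the law. Although the model is linear, the dimension can enter the *exponent* of $T$. Suppose that efficacy increases with the dose and that the noise is a centered $\mathrm{Beta}(p,q)$ variable with $1\le p<q$. Then the optimal regret of a policy that never exceeds the threshold has order
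$$T^{\,1-\frac{2+d/q}{2p+d}}$$
for arbitrary contexts. For i.i.d. contexts, $d$ is replaced by $d-2$. The effect also occurs at ordinary confidence levels, where $\mathrm{Beta}(1,2)$ noise gives the rate $T^{d/(2d+4)}$.

## 1 Introduction

Bandit problems with stage-wise constraints describe learners whose every action must be acceptable [2, 14]. Usually the constraint concerns the expected cost. Dragazis and Pacchiano [8] constrain the realized cost instead, in a model where a dose scales both the mean and the noise of the response. Their algorithm has regret $\tilde O(d\sqrt T)$. With probability $1-\delta'$, each of its doses has probability at most $\delta$ of producing a cost above the threshold. Neither probability can be set to zero, because the noise margin diverges as $\delta\to0$ and the confidence ellipsoid diverges as $\delta'\to0$.

For Gaussian noise this is unavoidable. Toxicity scores and physical disturbances, however, often have a known range. In [8], boundedness serves only to supply a sub-Gaussian constant. Set-membership estimation [5, 11] uses it differently, by discarding every parameter that would put a past residual outside the range. Li et al. [13] prove convergence rates for this method under persistent excitation, in terms of the smaller of the two probability masses near the ends of the range. Xu and Li [17] use it to obtain logarithmic regret in unconstrained linear contextual bandits with a tight noise bound. These results leave the following question open.

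> *When the range of the noise is known, what is the smallest regret compatible with safety, including safety with no failure probability at all?*

The two ends of the range turn out to play different roles. To raise a dose, the learner must rule out the parameters that overestimate the cost at the current context. An observation near the *lower* end does this, but only locally. A parameter that overestimates by $w$ on a small cap of contexts, and underestimates by up to $L$ elsewhere, survives all such observations outside the cap. It can be refuted globally only through the *upper* end or through the mean. A context distribution can contain about $(L/w)^{(d-2)/2}$ such caps, and an ordered sequence about $(L/w)^{d/2}$. We prove that the optimal regret is given by the balance between local and global refutation.

Our contributions are the following.

- We give a formula for the optimal regret in terms of the noise law and the confidence level, for both arbitrary and i.i.d. contexts.
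- We show that intersecting the ellipsoid of [8] with the set-membership polytope attains this regret (Theorem 1). The main tool is a one-sided replacement for the elliptical potential lemma (Lemma 5).
- We prove a matching lower bound for each noise law separately (Theorem 2), and compute the exponents for power-law ends (Corollary 1).

For $\mathrm{Beta}(p,q)$ noise with $p<q$ and zero failure probability, an analysis based on the smaller end mass cannot give a rate better than $T^{1-1/q}$. Our exponent is strictly smaller in every dimension.

## 2 Model and Problem Formulation

**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, $(x)_+=\max\{x,0\}$ and $1/0=\infty$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $d,T\ge2$.

We use the linear model of [8]. In round $t$ the learner sees $X_t\in\mathbb R^d$ and chooses $\alpha_t\in[0,1]$. The dose-response curve $g$ is a known increasing bijection of $[0,1]$, so we call $z_t=g(\alpha_t)$ the dose. The learner observes
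$$R_t=z_t(r_t+\xi^r_t),\qquad C_t=z_t(c_t+\xi_t),$$
where $r_t=\langle X_t,\theta^*\rangle$ and $c_t=\langle X_t,\mu^*\rangle$. Put $Y_t=c_t+\xi_t$. Any positive dose reveals $Y_t=C_t/z_t$. Contexts may depend on the entire past unless we say that they are i.i.d.

### 2.1 Assumptions

**Assumption 1 (Bounded parameters and contexts).** The vectors $\theta^*$, $\mu^*$ and $X_t$ have norm at most $1$.

**Assumption 2 (Noise with a known range).** Given the past, $X_t$ and $z_t$, both noise variables have mean zero. The reward noise has conditional variance at most $1$. The cost noise lies in a known interval $I=[-a,b]$ with $0<a,b\le1$.

Safety is required in every environment satisfying these assumptions. Regret is evaluated under a particular *noise law* $\nu$, meaning that each $\xi_t$ has conditional law $\nu$. The learner is not told $\nu$.

### 2.2 Constraint Formulation

Fix a margin $m\in(0,b]$ that the cost noise exceeds with conditional probability at most $\delta$. By Hoeffding's lemma, $m=\min\{b,\sqrt{2\log(1/\delta)}\}$ is valid, and this equals $b$ when $\delta=0$. As in [8], a dose $z\in[0,1]$ is *feasible* if $z(c_t+m)\le\tau$, where $\tau>0$ is the threshold. Equivalently,
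$$z\le\phi(c_t),\qquad \phi(y)=\frac{\tau}{\max\{\tau,\,y+m\}}.$$
The function $\phi$ is positive, nonincreasing and $1/\tau$-Lipschitz.

Let $\delta'\in[0,1/10]$ and $\ell=\log(1/\delta')\in(2,\infty]$. A policy is *$\delta'$-safe* if, in every environment, all its doses are feasible with probability at least $1-\delta'$. When $\delta=\delta'=0$, such a policy almost surely never exceeds the threshold. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\big[\phi(c_t)(r_t)_+-z_tr_t\big].$$
We speak of *monotone efficacy* when $r_t\ge0$ is known to hold in every round. This is the usual situation in dose finding, and in it all regret is caused by the constraint.

The noise law enters our results through
$$\psi_0(u)=\nu\{y:\ y-u\notin I\},\qquad \psi(u)=\psi_0(u)+u^2/\ell .$$
For $u>0$, $\psi_0(u)$ is the mass within $u$ of the lower end of $I$, and $\psi_0(-u)$ is the mass within $u$ of the upper end. Both functions vanish at $0$ and are nondecreasing in $|u|$ on each side. Informally, refuting a cost error $u$ takes $1/\psi(u)$ observations. Define
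$$\boxed{\ \mathcal P_k(T)=\sup_{0<w\le1,\ 0\le L\le1}\ w\cdot\min\left\{T,\ \frac1{\psi(-L)},\ \frac{\max\{1,L/w\}^{k/2}}{\psi(w)}\right\}.\ }\tag{1}$$
Since $\psi\le3/2$ on $[-1,1]$, we have $\mathcal P_k(T)\ge2/3$.

## 3 Proposed Algorithm

The algorithm always gives a positive dose, so it observes every $Y_s$. Let
$$\Sigma_t=\mathrm{Id}+\sum_{s<t}X_sX_s^\top,\qquad \hat\mu_t=\Sigma_t^{-1}\sum_{s<t}Y_sX_s,\qquad \beta=1+\sqrt{d\log(1+T)+2\log(T/\delta')}.$$
Its confidence set is
$$\mathcal C_t=\big\{\mu:\ \|\mu\|\le1,\ \ \|\mu-\hat\mu_t\|_{\Sigma_t}\le\beta,\ \ Y_s-\langle X_s,\mu\rangle\in I\text{ for all }s<t\big\}.$$
When $\delta'=0$, we have $\beta=\infty$ and the ellipsoid disappears. The sign of the reward is predicted by the Vovk–Azoury–Warmuth forecaster [4, 16],
$$\hat r_t=X_t^\top\Sigma_{t+1}^{-1}\sum_{s<t}(R_s/z_s)X_s .$$

**Algorithm 1 (Range-Aware Constrained UCB).** For $t=1,\dots,T$:

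1. Observe $X_t$ and compute $U_t=\max_{\mu\in\mathcal C_t}\langle X_t,\mu\rangle$. Set $U_t=1$ if $\mathcal C_t$ is empty.
2. If efficacy is monotone or $\hat r_t\ge0$, give the dose $z_t=\phi(U_t)$. Otherwise give $z_t=\phi(U_t)/T$.
3. Record $R_t/z_t$ and $Y_t=C_t/z_t$.

Each round requires one second-order cone program.

**Lemma 1.** *In every environment, $\mu^*\in\mathcal C_t$ for all $t\le T$ with probability at least $1-\delta'/T$. Hence Algorithm 1 is $\delta'$-safe. If $\delta'=0$ and $m=b$, then $C_t\le\tau$ in every round, for every noise sequence with values in $I$.*

## 4 The "Good Event"

The analysis needs only one property of the confidence set: its members have rarely made large errors. Call $v$ *$B$-plausible* for a finite family $(x_s)$ if $\|v\|\le2$ and
$$\psi(u)\cdot\#\{s:\ \langle x_s,v\rangle/u>2\}\le B\qquad\text{whenever }1/T\le|u|\le1.\tag{2}$$
Positive values of $u$ limit overestimates, and negative values limit underestimates.

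**Lemma 2.** *There is a number $B$ with $2\le B\le Cd\log(2T)$ for which the following holds under the noise law $\nu$, with probability at least $1-2/T$. For all $t\le T$, we have $\mu^*\in\mathcal C_t$, and every $v\in\mathcal C_t-\mu^*$ is $B$-plausible for $(X_s)_{s<t}$.*

## 5 Regret Analysis

We first separate the loss due to the constraint from the loss due to the reward.

**Lemma 3.** *Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(T)\le\frac1\tau\,\mathbb E\sum_{t=1}^T(U_t-c_t)_+\ +\ C\sqrt{dT\log(2T)}.$$
*The last term is absent under monotone efficacy.*

Only upward errors appear in this sum. A symmetric confidence width would also charge for downward errors, which can be much larger. We therefore use a one-sided packing bound.

**Lemma 4.** *Let $0<\varepsilon\le1$ and $K=1152$. Let $x_i,v_i$, for $i\le M$, lie in the unit ball of $\mathbb R^d$ and satisfy $\langle x_i,v_i\rangle\ge\varepsilon$. Suppose that one of the following holds:*

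- *(a) $k=d$, and $\langle x_j,v_i\rangle\le\varepsilon/4$ for all $j<i$;*
- *(b) $k=d-2$, and $\langle x_j,v_i\rangle\le\varepsilon/4$ for all $j\ne i$.*

*Then $M\le576\log_2(4/\varepsilon)\,(K/\varepsilon)^{k/2}$.*

The proof uses the parallel-body device of Dudley [9] and of Bronshtein and Ivanov [6]. Case (a) is a conic form of convexified packing [3].

Applied directly, Lemma 4 would ignore the upper end of the range. The next lemma uses that end to find a few changes of coordinates in which plausible vectors are short. Its proof combines an eluder-type count [15] with random sampling in the style of Clarkson and Shor [7].

**Lemma 5 (One-sided potential lemma).** *Let $n\le T$ and $B\ge2$, and let $x_1,\dots,x_n$ lie in the unit ball. Suppose that one of the following holds:*

- *(a) $k=d$, and each $v_t$ is $B$-plausible for $(x_s)_{s<t}$;*
- *(b) $k=d-2$, and each $v_t$ is $B$-plausible for $(x_s)_{s\ne t}$.*

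*Then*
$$\sum_{t=1}^n(\langle x_t,v_t\rangle)_+\le C\,B\,d^{3/2}\log^{7/2}(2T)\,\mathcal P_k(T).$$

Together these lemmas give the upper bound.

**Theorem 1.** *Let $k=d$ for arbitrary adaptive contexts and $k=d-2$ for i.i.d. contexts. For every noise law $\nu$ and every $\delta'\in[0,1/10]$, Algorithm 1 is $\delta'$-safe and satisfies*
$$\mathbb E\,\mathcal R(T)\le\frac C\tau\,d^{5/2}\log^6(2T)\,\mathcal P_k(T)+C\sqrt{dT\log(2T)}.$$
*The last term is absent under monotone efficacy.*

## 6 Lower Bound

No safe policy improves on (1), even at a single noise law.

**Theorem 2.** *Let $\nu$ be any centered law on $I$ with variance $\sigma^2>0$. Let $\delta'\in[0,1/10]$ and $\tau=m$. There is a deterministic context sequence for $k=d$, and a distribution of i.i.d. contexts for $k=d-2$, on which every $\delta'$-safe policy has*
$$\mathbb E\,\mathcal R(T)\ge c\,\sigma^4\,\mathcal P_k(T)$$
*when $\mu^*=0$, $\theta^*=e_1$ and the noise law is $\nu$. Efficacy is monotone in these instances. The policy may know $\theta^*$ and the context sequence or distribution.*

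The proof has two ingredients. The first imitates $\nu$ by an admissible noise law around a different mean, as is done for bounded bandits in [12]. Put $\eta=1/\ell\in[0,1/2]$ and
$$\operatorname{Aff}(P,Q)=\mathbb E_P\big[(dQ/dP)^\eta\big]\in[0,1].$$
Here $dQ/dP$ is the density of the absolutely continuous part of $Q$, and $0^0=0$.

**Lemma 6.** *For $|u|\le\sigma^2/16$, there is a law $\nu_u$ on $I+u$ with mean $u$ and $\operatorname{Aff}(\nu,\nu_u)\ge1-32\psi(u)/\sigma^2$.*

The second ingredient shows that the exponents in Lemma 4 are attained.

**Lemma 7.** *Let $0<w\le1$, $0\le L\le1$ and $k\in\{d,d-2\}$. There are $M\ge\max\{1,L/w\}^{k/2}$ pairs $x_i,\mu_i$ in the unit ball such that*
$$\langle x_i,e_1\rangle\ge1/\sqrt2,\qquad\langle x_i,\mu_i\rangle=w/8,\qquad\langle x_j,\mu_i\rangle\in[-L,0].$$
*The last condition holds for all $j<i$ when $k=d$, and for all $j\ne i$ when $k=d-2$.*

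If $\delta'=0$ and $\nu$ has a positive density on the interior of $I$, the translate of $\nu$ can serve as $\nu_u$, since its affinity is $1-\psi_0(u)$. In that case Theorem 2 also covers policies that know $\nu$ and are required to be safe only under $\nu$.

## 7 Explicit Rates

Say that $\nu$ has *end exponents* $p,q\ge1$ if $\psi_0(u)\asymp u^p$ and $\psi_0(-u)\asymp u^q$ on $(0,1]$. A centered $\mathrm{Beta}(p,q)$ law, with $I$ equal to its support, is an example. We allow $q=\infty$, meaning that $\nu$ has no mass in a neighborhood of $b$.

**Corollary 1.** *Let $\nu$ have end exponents $p,q$, and put*
$$w_T=\min\{T^{-1/p},\sqrt{\ell/T}\},\qquad L_T=\min\{T^{-1/q},\sqrt{\ell/T}\}.$$
*Then, with constants depending only on $\nu$ and $I$,*
$$\mathcal P_k(T)\asymp T\,w_T\,\max\{1,L_T/w_T\}^{k/(2p+k)}.$$
*In particular, for $\delta'=0$,*
$$\mathcal P_k(T)\asymp\begin{cases}T^{\,1-1/p},&q\le p,\\[2pt] T^{\,1-\frac{2+k/q}{2p+k}},&q>p.\end{cases}$$
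*For fixed $\delta'>0$, the exponent of $T$ is given by the same formula with $p,q$ replaced by $\min\{p,2\},\min\{q,2\}$.*

The table lists the optimal exponent of $T$ under monotone efficacy. As before, $k=d$ for arbitrary contexts and $k=d-2$ for i.i.d. contexts.

| Noise | Fixed $\delta'>0$ | $\delta'=0$ |
|---|---|---|
| Uniform on $I$ | $0$ | $0$ |
| $\mathrm{Beta}(2,1)$ | $1/2$ | $1/2$ |
| $\mathrm{Beta}(1,2)$ | $k/(2k+4)$ | $k/(2k+4)$ |
| $\mathrm{Beta}(2,5)$ | $1/2$ | $(4k+10)/(5k+20)$ |
| Uniform, with $b$ overestimated | $k/(2k+4)$ | $k/(k+2)$ |

Thus certainty leaves the exponent unchanged when $p,q\le2$. At the other extreme, suppose that $\nu$ has no mass near the lower end of $I$. Taking $L=0$ in (1) then shows that certainty forces linear regret.

## 8 Conclusions

For bounded noise, the regret of safe dosing is determined by the masses near the two ends of the range, the confidence level and a packing exponent. When the lower end is the more informative one, a linear model can have a dimension-dependent rate, and i.i.d. contexts save exactly two dimensions.

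For a fixed law and $\tau=m$, our bounds under monotone efficacy differ by a factor $O(d^{5/2}\log^6T)$. We have not determined the sharp form of this factor, nor the sharp dependence on $\sigma$ and $\tau$.

# Appendix

## A Safety and the Good Event

### A.1 Proof of Lemma 1

The parameter $\mu^*$ always satisfies the norm and range constraints. The cost noise is conditionally $1$-sub-Gaussian by Hoeffding's lemma. Theorem 2 of [1] therefore gives, with probability at least $1-\gamma$,
$$\|\hat\mu_t-\mu^*\|_{\Sigma_t}\le1+\sqrt{\log\det\Sigma_t+2\log(1/\gamma)}\qquad\text{for all }t.$$
For $\delta'>0$, take $\gamma=\delta'/T$ and use $\det\Sigma_t\le(1+T)^d$. For $\delta'=0$, the inclusion $\mu^*\in\mathcal C_t$ is deterministic.

Whenever $\mu^*\in\mathcal C_t$, we have $z_t\le\phi(U_t)\le\phi(c_t)$. If also $m=b$, then $C_t\le z_t(c_t+b)\le\tau$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal N$ be a $1/(2T)$-net of the ball of radius $2$, with $|\mathcal N|\le(1+8T)^d$. For $v'\in\mathcal N$, put
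$$u_s=\operatorname{sign}(\langle X_s,v'\rangle)\Big(|\langle X_s,v'\rangle|-\frac1{2T}\Big)_+ .$$
Since $(1-x)e^x\le1$, the process
$$\prod_{s<t}\mathbf 1\{\xi_s-u_s\in I\}\,e^{\psi_0(u_s)}$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-1/T$ all these processes stay below $T|\mathcal N|$. Work on the intersection of this event with that of Lemma 1.

Let $v\in\mathcal C_t-\mu^*$, so that $\|v\|\le2$, and let $v'$ be a nearest net point. Then $u_s$ lies between $0$ and $\langle X_s,v\rangle$, and within $1/T$ of the latter. For $s<t$, both $\xi_s$ and $\xi_s-\langle X_s,v\rangle$ belong to $I$, so $\xi_s-u_s\in I$. It follows that
$$\sum_{s<t}\psi_0(u_s)\le\log(T|\mathcal N|).$$

Fix $u$ with $1/T\le|u|\le1$, and let $n_u$ be the number of $s<t$ with $\langle X_s,v\rangle/u>2$. Each such $s$ has $u_s/u\ge1$. Hence $n_u\psi_0(u)\le\log(T|\mathcal N|)$.

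If $\delta'>0$, the ellipsoid also gives $4u^2n_u\le\|v\|_{\Sigma_t}^2\le4\beta^2$. Thus $n_uu^2/\ell\le\beta^2/\ell\le Cd\log(2T)$. Adding the two estimates proves (2). ∎

## B Regret Analysis

### B.1 Proof of Lemma 3

The regret in round $t$ equals
$$\big(\phi(c_t)-\phi(U_t)\big)(r_t)_+\ +\ \big(\phi(U_t)(r_t)_+-z_tr_t\big).$$
The first term is at most $(U_t-c_t)_+/\tau$. The second vanishes under monotone efficacy. In general, it is at most $(-r_t)_+$ when $\hat r_t\ge0$, and at most $(r_t)_++1/T$ when $\hat r_t<0$. In both cases it is at most $|\hat r_t-r_t|+1/T$.

Put $y_t=r_t+\xi_t^r$. The forecaster satisfies the pathwise inequality [4, 16]
$$\sum_t\big[(\hat r_t-y_t)^2-(r_t-y_t)^2\big]\le\|\theta^*\|^2+\sum_ty_t^2\|X_t\|^2_{\Sigma_{t+1}^{-1}}.$$
The conditional mean of $y_t$ is $r_t$, and that of $y_t^2$ is at most $2$. Moreover,
$$\sum_t\|X_t\|^2_{\Sigma_{t+1}^{-1}}\le\log\det\Sigma_{T+1}\le d\log(1+T).$$
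Taking expectations gives $\mathbb E\sum_t(\hat r_t-r_t)^2\le1+2d\log(1+T)$. The Cauchy–Schwarz inequality completes the proof. ∎

### B.2 Proof of Lemma 4

**Step 1: a volume bound.** Let $0<h\le1$. Suppose that $y_1,y_2,\ldots$ lie in the ball of radius $3$ in $\mathbb R^{d-1}$, and that there are unit vectors $n_i$ with
$$\langle y_i-y_j,n_i\rangle\ge h\qquad(j<i).\tag{3}$$
We claim that the sequence has at most $8^dh^{-d/2}$ terms.

Consider the caps
$$D_i=\{y_i+u:\ \|u\|\le1,\ \langle u,n_i\rangle>1-h\}.$$
By (3), every point of $D_i$ is at distance more than $1$ from each earlier $y_j$. The caps are therefore disjoint, and they lie in the ball of radius $4$.

Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$, with $\omega_0=1$. Up to a null set, each cap contains a cone of height $h$ and base radius $\sqrt h$. Its volume is thus at least $\omega_{d-2}h^{d/2}/(d-1)$. Since $\omega_{d-1}\le2\omega_{d-2}$, the number of caps is at most $2(d-1)4^{d-1}h^{-d/2}\le8^dh^{-d/2}$.

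**Step 2: reduction to a hyperplane.** Take a $1$-net of the unit sphere with at most $3^d$ points. For each $i$, choose a net point $e$ with
$$\langle x_i,e\rangle\ge\|x_i\|/2\ge\varepsilon/2,$$
and choose $\rho\in\{1,\frac12,\frac14,\ldots\}$ with $\rho/2<\langle x_i,e\rangle\le\rho$. The pair $(e,\rho)$ divides the indices into at most $3^d\log_2(4/\varepsilon)$ classes.

Fix a class and put $y_i=x_i/\langle x_i,e\rangle-e$. Then $y_i\in e^\perp$ and $\|y_i\|\le\sqrt3$. Every pair in the class covered by the hypothesis satisfies
$$\langle y_i-y_j,v_i\rangle\ge\frac\varepsilon\rho-\frac{\varepsilon/4}{\rho/2}\ge\frac\varepsilon2=:h.$$
Let $n_i$ be the normalized projection of $v_i$ onto $e^\perp$, or any unit vector of $e^\perp$ if that projection is zero. The same pairs satisfy $\langle y_i-y_j,n_i\rangle\ge h$. In case (a), Step 1 bounds the size of the class by $8^dh^{-d/2}$.

**Step 3: case (b).** List the points $y_i+lhn_i$, for integers $0\le l\le1/h$, in order of increasing $l$. They have norm at most $3$. If $(j,l')$ precedes $(i,l)$, then
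$$\langle y_i+lhn_i-y_j-l'hn_j,\ n_i\rangle\ge\langle y_i-y_j,n_i\rangle+(l-l')h\ge h.$$
So the list satisfies (3). It has at least $1/h$ points for each index, and the class therefore has size at most $8^dh^{-(d-2)/2}$.

In both cases $M\le24^d\log_2(4/\varepsilon)(2/\varepsilon)^{k/2}$. Finally, $24^d\le576\cdot576^{k/2}$. ∎

### B.3 Proof of Lemma 5

Put $J=1+d\log_2(1+T^3)$ and $A=2K\sqrt J$, and let
$$\mathcal T(w)=\{t:\ \langle x_t,v_t\rangle\ge Aw\}.$$
Fix $w\in[1/T,1]$ and write $N=\mathcal P_k(T)/w$. We prove that
$$|\mathcal T(w)|\le C\,BJN\log(2T).\tag{4}$$
This is trivial if $N\ge T$, so assume $N<T$.

**Step 1: choosing the downward scale.** By (1), for every $L\in[0,1]$, one of the last two terms of the minimum is at most $N$. The choice $L=0$ gives $1/\psi(w)\le N$.

The function $F(L)=(L/w)^{k/2}/\psi(w)$ is continuous on $[w,1]$, and $F(w)\le N$. If $F(1)>2N$, choose $L\in[w,1]$ with $F(L)=2N$. Then necessarily $1/\psi(-L)\le N$. Otherwise choose $L=1$, in which case no inner product $\langle x_s,v_t\rangle$ is below $-2L$.

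In both cases, plausibility at $u=w$ and $u=-L$ yields
$$F(L)\le2N,\qquad\#\{s<t:\ |\langle x_s,v_t\rangle|>2L\}\le2BN\quad\text{for every }t.\tag{5}$$

**Step 2: a random change of coordinates.** Mark each index independently with probability $\pi=1/(4BN)$, which is less than $1$. Start from $V_1=L^2\,\mathrm{Id}$. Call $t$ *long* if $\|x_t\|_{V_t^{-1}}>1$. Set $V_{t+1}=V_t+x_tx_t^\top$ if $t$ is both long and marked, and $V_{t+1}=V_t$ otherwise.

Each update at least doubles the determinant. Since $V_t\preceq(L^2+T)\mathrm{Id}$ and $L\ge1/T$, there are at most $J-1$ updates. Whether $t$ is long depends only on earlier marks, so
$$\mathbb E\,\#\{\text{long indices}\}\le J/\pi=4BJN.\tag{6}$$

Call $t$ *good* if every marked $s<t$ has $|\langle x_s,v_t\rangle|\le2L$. By (5), each index is good with probability at least $1/2$. A good index satisfies
$$\|v_t\|_{V_t}^2\le4L^2+4L^2(J-1)=4L^2J.$$

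**Step 3: counting in fixed coordinates.** Fix the marks and one of the at most $J$ values $V$ taken by $V_t$. Let $S$ be the set of good indices in $\mathcal T(w)$ that are not long and have $V_t=V$. For $t\in S$, the vectors
$$x'_t=V^{-1/2}x_t,\qquad v'_t=\frac{V^{1/2}v_t}{2L\sqrt J}$$
lie in the unit ball and satisfy $\langle x'_t,v'_t\rangle\ge\varepsilon:=Kw/L$. If $\varepsilon>1$, then $S$ is empty, so assume $\varepsilon\le1$.

Form a graph on $S$ by joining $s$ to $t$ whenever $\langle x_s,v_t\rangle>2w$. Here we require $s<t$ in case (a), and only $s\ne t$ in case (b). By plausibility, there are at most $|S|B/\psi(w)$ edges. Since $B/\psi(w)\ge1$, Turán's theorem gives an independent set of size at least $|S|\psi(w)/(3B)$.

The relevant pairs in this independent set satisfy $\langle x'_s,v'_t\rangle\le2\varepsilon/A\le\varepsilon/4$. Lemma 4, the bound $\varepsilon\ge K/T$ and (5) now give
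$$|S|\le C\log(2T)\,\frac B{\psi(w)}\Big(\frac Lw\Big)^{k/2}\le C\,BN\log(2T).$$

The expected number of good indices in $\mathcal T(w)$ is at least $|\mathcal T(w)|/2$. Each of them is long or belongs to one of at most $J$ sets $S$. Together with (6), this proves (4).

**Step 4: integration.** The set $\mathcal T(w)$ is empty for $w>1$ and always has at most $T$ elements. Using $\mathcal P_k(T)\ge2/3$, we obtain
$$\sum_t(\langle x_t,v_t\rangle)_+=A\int_0^1|\mathcal T(w)|\,dw\le C\,ABJ\log^2(2T)\,\mathcal P_k(T).$$
Finally, $AJ\le Cd^{3/2}\log^{3/2}(2T)$. ∎

### B.4 Proof of Theorem 1

Safety is Lemma 1. For the regret, take $B$ from Lemma 2. Let $W(x;\mathbf x)$ be the maximum of $\langle x,v\rangle$ over all $v$ that are $B$-plausible for the family $\mathbf x$. The plausible set contains $0$, and it is compact because the inequality inside the count in (2) is strict. So the maximum exists and is nonnegative.

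On the event of Lemma 2, we have $(U_t-c_t)_+\le W(X_t;(X_s)_{s<t})$. Since $U_t-c_t\le2$ always,
$$\mathbb E\sum_t(U_t-c_t)_+\le4+\mathbb E\sum_tW(X_t;(X_s)_{s<t}).$$
For arbitrary contexts, Lemma 5(a) bounds the last sum on every path.

For i.i.d. contexts, we use a leave-one-out argument as in [10]. The function $W$ does not depend on the order of the family. Exchangeability and Lemma 5(b) therefore give
$$\mathbb E\,W(X_t;(X_s)_{s<t})=\frac1t\,\mathbb E\sum_{i=1}^tW\big(X_i;(X_s)_{s\le t,\,s\ne i}\big)\le\frac{C}{t}\,Bd^{3/2}\log^{7/2}(2T)\,\mathcal P_{d-2}(T).$$
Summing over $t$ costs one more logarithm. In both cases, Lemma 3 and $B\le Cd\log(2T)$ finish the proof. ∎

## C Lower Bound

### C.1 Proof of Lemma 6

Let $\kappa=\psi_0(u)$. If $\kappa>\sigma^2/32$, the required affinity bound is vacuous, and we take the translate of $\nu$.

Otherwise, let $\bar\nu$ be $\nu$ conditioned on $I+u$, with mean $\bar y$ and variance $\bar\sigma^2$. Since $\nu$ is centered and supported in $[-1,1]$,
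$$|\bar y|\le2\kappa\le\sigma^2/16,\qquad\bar\sigma^2\ge\sigma^2-\kappa-4\kappa^2\ge\sigma^2/2.$$
The function $h(y)=(u-\bar y)(y-\bar y)/\bar\sigma^2$ has $\bar\nu$-mean zero and satisfies $|h|\le1/2$ on $I$. Thus $\nu_u=(1+h)\bar\nu$ is a probability law on $I+u$ with mean $u$. Also,
$$\mathbb E_{\bar\nu}h^2=(u-\bar y)^2/\bar\sigma^2\le4u^2/\sigma^2+\kappa/2.$$
Using $(1+h)^\eta\ge1+\eta\log(1+h)\ge1+\eta(h-h^2)$, we find
$$\operatorname{Aff}(\nu,\nu_u)=(1-\kappa)^{1-\eta}\,\mathbb E_{\bar\nu}(1+h)^\eta\ge1-2\kappa-4\eta u^2/\sigma^2\ge1-32\psi(u)/\sigma^2.\qquad∎$$

### C.2 Proof of Lemma 7

If $L\le w$, take $M=1$, $x_1=e_1$ and $\mu_1=we_1/8$.

Otherwise, put $\varepsilon=w/(2L)$. Let $\mathcal Y$ be a maximal subset of the unit sphere of $\mathbb R^{d-1}$ whose pairwise inner products are at most $1-\varepsilon$. The balls of radius $\sqrt{2\varepsilon}$ around its points cover the sphere, so their projections cover the unit ball of $\mathbb R^{d-2}$. Comparing volumes gives $|\mathcal Y|\ge(L/w)^{(d-2)/2}$. For $d=2$ this inequality is trivial.

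For $y\in\mathcal Y$ and $\rho\in[1/2,1]$, define
$$x_{\rho,y}=\frac{(1,\rho y)}{\sqrt2},\qquad\mu_{\rho,y}=\frac L{\sqrt2}\Big(\frac\varepsilon2-\rho,\ y\Big).$$
Both lie in the unit ball, and
$$\langle x_{\rho',y'},\mu_{\rho,y}\rangle=\frac L2\Big(\frac\varepsilon2-\rho+\rho'\langle y',y\rangle\Big)\ge-L.$$
This equals $w/8$ when $(\rho',y')=(\rho,y)$. It is nonpositive when $\rho'=\rho$ and $y'\ne y$, and also when $\rho'\le\rho-\varepsilon/2$.

For $k=d-2$, use only $\rho=1$. For $k=d$, use the radii $1-j\varepsilon/2$ for integers $0\le j\le1/\varepsilon$, and order the pairs by increasing radius. There are at least $L/w$ such radii. ∎

### C.3 Proof of Theorem 2

**Step 1: a testing inequality.** For any laws $P,Q$ and any event $E$,
$$Q(E)\le\delta'\quad\text{and}\quad\operatorname{Aff}(P,Q)\ge3/4\qquad\Longrightarrow\qquad P(E^c)\ge1/7.\tag{7}$$
For $\delta'>0$, Hölder's inequality on $E$ and on $E^c$ gives
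$$\operatorname{Aff}(P,Q)\le Q(E)^\eta+P(E^c)^{1-\eta}\le e^{-1}+P(E^c)^{1/2},$$
and $(3/4-e^{-1})^2>1/7$. For $\delta'=0$, the density $dQ/dP$ vanishes $P$-almost everywhere on $E$, so $\operatorname{Aff}(P,Q)\le P(E^c)$.

**Step 2: the contexts.** Choose $(w,L)$ in (1), with corresponding minimum $N$, such that $wN\ge\mathcal P_k(T)/2$. Take $M$ pairs from Lemma 7 and put
$$n=\Big\lceil\frac{\sigma^2N}{256}\Big\rceil,\qquad H=\Big\lceil\frac n{56M}\Big\rceil,\qquad M'=\max\Big\{1,\Big\lfloor\frac n{56H}\Big\rfloor\Big\}.$$
These integers satisfy
$$n\le T,\qquad M'\le M,\qquad n/112\le M'H\le n,\qquad H-1\le(n-1)/M.$$
For $k=d$, present $x_1,\dots,x_{M'}$ in order, each $H$ times, and then present $e_1$ until the horizon. For $k=d-2$, draw the contexts independently and uniformly from $\{x_1,\dots,x_{M'}\}$.

For $i\le M'$, let $G_i$ be the event that $x_i$ occurs at least $H$ times in the first $n$ rounds. This event is certain for the deterministic sequence and when $M'=1$. Otherwise, the number of occurrences is binomial with mean at least $56H$. Chebyshev's inequality then shows that $G_i$ has probability at least $13/14$. Let $t_i$ be the time of the $H$-th occurrence on $G_i$, and let $t_i=1$ off $G_i$.

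**Step 3: the alternatives.** Let $P$ describe the environment in the theorem, with zero reward noise, and put $\lambda=\sigma^2/16$. Let $Q_i$ describe the environment with the same contexts and reward model, with cost parameter $\lambda\mu_i$, and with
$$Y_s\sim\nu_{u_s},\qquad u_s=\lambda\langle X_s,\mu_i\rangle,$$
independently given the contexts. Its noise $Y_s-u_s$ is centered and lies in $I$, so it satisfies Assumptions 1 and 2.

Before time $t_i$, at most $H-1$ rounds have $u_s\in(0,w]$, and all the others have $u_s\in[-L,0]$. Therefore
$$\sum_{s<t_i}\psi(u_s)\le(n-1)\Big(\frac{\psi(w)}M+\psi(-L)\Big)\le\frac{2(n-1)}N\le\frac{\sigma^2}{128}.$$
Let $Z_i$ consist of the policy's random seed, all contexts, and $(Y_s)_{s<t_i}$. The time $t_i$ depends only on the contexts. By Lemma 6, the affinity between the laws of $Z_i$ under $P$ and $Q_i$ is thus
$$\mathbb E\prod_{s<t_i}\operatorname{Aff}(\nu,\nu_{u_s})\ge1-\frac{32}{\sigma^2}\cdot\frac{\sigma^2}{128}=\frac34.$$

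**Step 4: the regret.** Put $\Delta=\lambda w/8$. Let $E_i$ be the event that $G_i$ holds and that the dose exceeds $\phi(\Delta)$ at one of the first $H$ occurrences of $x_i$. This event is determined by $Z_i$. It implies an infeasible dose under $Q_i$, so $Q_i(E_i)\le\delta'$. By (7),
$$P(G_i\setminus E_i)\ge\frac17-\frac1{14}=\frac1{14}.$$

Under $P$, the optimal dose is $\phi(0)=1$, so every round has nonnegative regret. On $G_i\setminus E_i$, each of those $H$ occurrences contributes at least
$$\frac{1-\phi(\Delta)}{\sqrt2}=\frac{\Delta}{\sqrt2\,(m+\Delta)}\ge\frac\Delta{2\sqrt2}.$$
Different values of $i$ concern disjoint rounds. Hence
$$\mathbb E\,\mathcal R(T)\ge c\,M'H\Delta\ge c\,\sigma^4wN\ge c\,\sigma^4\,\mathcal P_k(T).\qquad∎$$

## D Explicit Rates

### D.1 Proof of Corollary 1

Changing $\psi$ by a bounded factor changes (1) by at most that factor. We may therefore take, for $u>0$,
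$$\psi(u)=\max\{u^p,u^2/\ell\},\qquad\psi(-u)=\max\{u^q,u^2/\ell\}.$$
For $q=\infty$ we omit $u^q$. This also costs only a constant, because $w$ and $L$ can be scaled down together until $\psi_0(-L)=0$.

Dividing $w$ and $L$ by $\lambda\ge1$ multiplies each of the last two terms of the minimum by at least $\lambda$, since all exponents are at least $1$. The supremum can thus be restricted to pairs whose minimum equals $T$. Such pairs have $L\le L_T$, and $L=L_T$ is the best choice. It remains to find the largest $w$ with
$$T\max\{w^p,w^2/\ell\}\le\max\{1,L_T/w\}^{k/2}.$$

If $L_T\le w_T$, the answer is $w_T$. Otherwise, $w_T=T^{-1/p}<L_T\le\sqrt{\ell/T}$. The condition involving $w^p$ then gives
$$w=(L_T^k/T^2)^{1/(2p+k)}=w_T\,(L_T/w_T)^{k/(2p+k)}.$$
This value is at most $L_T$, so it also satisfies the condition involving $w^2/\ell$. Multiplying by $T$ proves the formula, and the two special cases follow by substitution. ∎
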